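# Two-Level ADMM with Prescribed Tolerances Is Quasi-Polynomial at Best: A Sharp Worst-Case Barrier and the Optimal Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level alternating direction method of multipliers (ADMM) solves distributed problems with nonconvex constraints by running inner loops to diminishing tolerances. Tang and Daoutidis stated that geometric tolerances give an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2(1+\varsigma)})$ iterations, with $\varsigma\in(0,1]$. We show that this bound fails, and that no other prescribed schedule gives a polynomial bound. We consider nonincreasing tolerances fixed independently of the problem and of $\epsilon$, a feasible initial point, and safeguarded warm starts. For every such schedule, some problem with two local variables requires $\exp\big((C_*-o(1))\ln^{\sqrt2}(1/\epsilon)\big)$ iterations along a sequence $\epsilon\to0$. Here $C_*=(2^{\sqrt2}/\ln(1/\omega))^{\sqrt2-1}$, and $\omega\in(0,1)$ is the contraction ratio in the penalty test. An explicit schedule attains both the exponent $\sqrt2$ and the constant $C_*$, whereas geometric schedules have exponent 2. Under a mild strict-decrease condition on the schedule, the exponent $\sqrt2$ remains a lower bound on smooth compact problems satisfying a constraint qualification, with warm or cold starts.

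## I. Introduction

Distributed optimization under nonconvex constraints arises in power networks and in nonlinear model predictive control (MPC). The classical ADMM need not converge on such problems. Sun and Sun [2] restored convergence by adding slack variables to the coupling constraints and driving them to zero in an outer augmented Lagrangian loop. Tang and Daoutidis [1] adopted this architecture, under the name ELL, as the basis of their ELLADA algorithm.

*Iteration complexity* is the main quantitative guarantee for these methods. Jiang et al. [3] obtain a polynomial bound by choosing the penalty from the target accuracy $\epsilon$, and a bound $\mathcal O(\epsilon^{-4}\ln(1/\epsilon))$ from [2] is quoted in [1]. The improvement proposed in [1, Lemma 3] is to let the tolerance of the $k$-th inner loop decay as $\vartheta^k$, where $\vartheta\le\omega$. The stated complexity is $\mathcal O(\epsilon^{-2(1+\varsigma)})$ with $\varsigma=\log_\vartheta\omega$. This raises the question of how much a well-chosen schedule can achieve.

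The *penalty rule* of ELL is that of safeguarded augmented Lagrangian methods [4]: the penalty grows when the infeasibility fails to contract by $\omega$. For that family, Birgin and Martínez [5] bound the number of outer iterations by a product of two logarithms; see [6], [7] for recent variants. They express the total work through the smallest tolerance used, and recommend that tolerances stop decreasing at $\epsilon$. Examples with diverging penalties are also known [8]. To our knowledge, no lower bound on the total work that holds for all schedules has been given.

The purpose of this work is to determine the best worst-case complexity that a prescribed schedule can give ELL. Write $\ell=\ln(1/\epsilon)$. Two effects compete:

1. The penalty can grow at almost every outer iteration, so a slow schedule reaches $\epsilon$ only when the inner steps have become very short.
2. Feasibility can be delayed for order $\ell^2$ outer iterations, so a fast schedule demands an accuracy far beyond $\epsilon$.

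For tolerances $\exp(-k^a)$, the logarithms of these two costs have orders $\ell^{1/a}$ and $\ell^{2a}$. They balance at $a=1/\sqrt2$. With safeguarded warm starts, we prove that no nonincreasing schedule beats this balance, and we find the optimal constant. The results concern schedules that depend only on the outer iteration count, as in [1]. They do not contradict bounds for tolerances tied to $\epsilon$.

Section II reviews the algorithm. Section III gives upper bounds, a construction of hard problems, and the main theorem. Section IV treats regular problems, restarts, and the consensus form. Section V discusses the choice of tolerances, and Section VI concludes. The longer proofs are in the appendices.

## II. Two-Level ADMM and Its Tolerances

### A. Inner iterations

Consider
$$\min\ f(x)+g(\bar x)\quad\text{s.t.}\quad r:=Ax+B\bar x=0,\quad x\in\mathcal X,\quad \bar x\in\bar{\mathcal X}.\tag{1}$$

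**Definition 1 (Admissible problem).** Problem (1) is *admissible* if:

- $\mathcal X$ is closed, and $f$ is continuously differentiable and bounded below on $\mathcal X$;
- $\bar{\mathcal X}$ is closed and convex, and $g$ is finite, convex and bounded below on $\bar{\mathcal X}$;
- the minima in (3) below are attained;
- a feasible point $(x^0,\bar x^0)$ is given.

ELL [1, Algorithm 1] replaces $r=0$ by $r+z=0$ and $z=0$. In outer iteration $k\ge1$, these constraints have multipliers $y$ and $\lambda_k$ and penalties $2\beta_k$ and $\beta_k$. The updates preserve $y=-\lambda_k-\beta_kz$. After eliminating $y$, the augmented Lagrangian is
$$L_k(x,\bar x,z)=f(x)+g(\bar x)-\lambda_k^\top r+\tfrac{\beta_k}{2}\big(\|r\|^2+\|r+z\|^2\big),\tag{2}$$
and one inner iteration reads
$$x^+\in\arg\min_{\mathcal X}L_k(\cdot,\bar x,z),\qquad \bar x^+\in\arg\min_{\bar{\mathcal X}}L_k(x^+,\cdot,z),\qquad z^+=\tfrac13(z-2r^+).\tag{3}$$
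Let $\Delta$ denote the change over one inner iteration. The loop stops after the first iteration at which
$$\begin{aligned}e_1&:=2\beta_k\|A^\top(B\Delta\bar x+\Delta z)\|\le\tau_k,\\ e_2&:=2\beta_k\|B^\top\Delta z\|\le c_2\tau_k,\\ e_3&:=\|r^++z^+\|=\tfrac12\|\Delta z\|\le c_3\tau_k/\beta_k.\end{aligned}\tag{4}$$
Here $c_2,c_3>0$ are fixed. The scaling is that of [1, Appendix D].

**Definition 2 (Schedule).** A *schedule* is a positive nonincreasing sequence $\tau_k\to0$, chosen independently of the problem and of $\epsilon$. We write $t_k=\ln(1/\tau_k)$ and $\tau_0=\tau_1$.

### B. Outer iterations

Fix $\omega\in(0,1)$, $\gamma>1$ and $\beta_1>0$. Let $z^k$ be the slack returned by loop $k$, and put $\zeta_k=\|z^k\|$ and $\zeta_0=0$. Starting from $\lambda_1=0$, the outer updates are
$$\lambda_{k+1}=\Pi(\lambda_k+\beta_kz^k),\qquad \beta_{k+1}=\begin{cases}\gamma\beta_k,&\zeta_k>\omega\zeta_{k-1},\\ \beta_k,&\text{otherwise}.\end{cases}\tag{5}$$
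The map $\Pi$ projects each coordinate onto a fixed interval that contains $0$ and lies in $[-\Lambda,\Lambda]$. Using $z^{k-1}$ in the multiplier update would change none of our arguments.

The algorithm terminates at the first output that is *$\epsilon$-stationary*, meaning that
$$\operatorname{dist}(0,\nabla f+\mathcal N_{\mathcal X}+A^\top y)\le\epsilon,\quad \operatorname{dist}(0,\partial g+\mathcal N_{\bar{\mathcal X}}+B^\top y)\le\epsilon,\quad \|r\|\le\epsilon.\tag{6}$$
We use the limiting normal cone. It contains the cone displayed in [1], so our lower bounds hold for either definition.

### C. Initialization and complexity

A *cold start* begins a loop at $(x^0,\bar x^0,0)$, and a *warm start* begins it at the previous output. The first loop starts cold. Assumption 3 of [1] requires the starting values of $L_k$ to be uniformly bounded above. The *safeguarded warm start* ensures this by starting warm unless a cold start gives a smaller $L_k$, as in [9]. We use it except in Section IV-A.

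Let $R_k$ be the length of loop $k$ and $K(\epsilon)$ the index of the terminating loop. The total work is $R(\epsilon)=\sum_{k\le K(\epsilon)}R_k$. For a given schedule, define
$$W_q=\sup\ \limsup_{\epsilon\to0}\frac{\ln R(\epsilon)}{\ell^{\,q}},$$
where the supremum is over admissible problems and choices of minimizers in (3). A polynomial bound, even with problem-dependent constants and degree, would imply $W_q=0$ for all $q>1$. We also set
$$\kappa=\frac1{\ln\gamma\,\ln(1/\omega)},\qquad C_*=\left(\frac{2^{\sqrt2}}{\ln(1/\omega)}\right)^{\sqrt2-1}.$$

## III. Worst-Case Complexity

### A. Upper bounds

The first lemma combines the descent argument of [1], [2] with the counting argument of [5], keeping track of the leading constant. It is proved in Appendix A.

**Lemma 1 (Work per loop and number of loops).** *For every admissible problem there is a constant $C$ such that*
$$R_k\le C\beta_k/\tau_k^2,\qquad \zeta_k\le C\beta_k^{-1/2}.\tag{7}$$
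*Let $k_\epsilon$ be the first $k$ with $\max(1,c_2,2c_3/\beta_1)\,\tau_k\le\epsilon$. Then $K(\epsilon)\le k_\epsilon+\kappa\ell^2+\mathcal O(\ell)$, and $\beta_k=\mathcal O(\epsilon^{-2})$ for $k_\epsilon<k\le K(\epsilon)$.*

### B. Problems with prescribed slacks

Our examples have $g=0$, a scalar $\bar x$, and the coupling residual $r=(s-\bar x,u)$, where $s$ and $u$ are coordinates of $x$.

Suppose that $\bar x=s$ and that the first coordinates of $z$ and $\lambda$ vanish. Then (3) gives $\bar x^+=s^+$, and these properties persist. We therefore write $z$ and $\lambda$ for the second coordinates. The $x$-step minimizes
$$f(x^+)+\beta(s^+-s)^2+\beta(u^+)^2+(\beta z-\lambda)u^+\tag{8}$$
over $x^+\in\mathcal X$, and
$$z^+=\tfrac13(z-2u^+),\quad e_1=2\beta\sqrt{(\Delta s)^2+(\Delta z)^2},\quad e_2=0,\quad e_3=\tfrac12|\Delta z|.\tag{9}$$

The main family is
$$\min\ F(s)\quad\text{s.t.}\quad (s,u)\in\mathcal X=\{u=h(s)\},\quad \bar x\in\mathbb R,\quad s=\bar x,\quad u=0.\tag{10}$$
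The next lemma shows that the two bounds in (7) are nearly the only restrictions on a run. As in Cartis, Gould and Toint [10], we choose the iterates first and then fit the problem to them. Here the fit must also cancel the changing multipliers and penalties, and must stop every loop at a chosen point.

**Lemma 2 (Realization).** *For every schedule there is $c>0$ with the following property. Let $\zeta_0=0$, let $\zeta_k>0$ with $\zeta_k\ne\zeta_{k-1}$ for $k\ge1$, and define $\beta_k$ by (5). Suppose that*
$$\textstyle\sum_k\beta_k^{-1}<\infty,\qquad \sqrt{\beta_k}\,\zeta_k\le c\,k^{-4}\quad(k\ge1).\tag{11}$$
*Then there is an admissible problem (10), with $F'$ and $h'$ globally Lipschitz, on which:*

1. *loop $k$ returns a slack of norm $\zeta_k$;*
2. *$R_k\ge2\beta_k/(k^2\tau_{k-1}^2)$;*
3. *output $k$ is $\epsilon$-stationary if and only if $\max(\tau_k,\zeta_k)\le\epsilon$.*

*These conclusions do not depend on the tolerances imposed on $e_2$ and $e_3$.*

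See Appendix B for the proof.

### C. The optimal schedule

We apply Lemma 2 twice. A slowly contracting slack makes the penalty grow, and a sawtooth delays feasibility. The sequences are given in Appendix C.

**Lemma 3 (Two obstructions).** *For every schedule there are admissible problems $P_1$ and $P_2$ of the form (10) such that:*

1. *on $P_1$, $\ \ln R(\tau_k/2)\ge(1-o(1))\,k\ln\gamma$ as $k\to\infty$;*
2. *on $P_2$, there are $\epsilon_n\to0$ and integers $k_n=(\kappa+o(1))\ell_n^2$, where $\ell_n=\ln(1/\epsilon_n)$, such that $\ln R(\epsilon_n)\ge2t_{k_n}-\mathcal O(\ln\ell_n)$.*

The first problem bounds an efficient schedule from one side, and the second bounds it from the other. Together with Lemma 1, they give the main result, proved in Appendix D.

**Theorem 1.** *Consider ELL with safeguarded warm starts.*

*(a) For every schedule, some admissible problem (10) with Lipschitz $F'$ and $h'$ satisfies*
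$$\limsup_{\epsilon\to0}\frac{\ln R(\epsilon)}{\ell^{\sqrt2}}\ge C_*.$$

*(b) If $t_k/k^a\to b$ with $a,b>0$, then for $q=\max(1/a,2a)$,*
$$W_q=\begin{cases}b^{-1/a}\ln\gamma,&a<1/\sqrt2,\\ \max\big(b^{-1/a}\ln\gamma,\ 2b\kappa^a\big),&a=1/\sqrt2,\\ 2b\kappa^a,&a>1/\sqrt2.\end{cases}$$

*(c) The minimum of $W_{\sqrt2}$ over all schedules is $C_*$. It is attained by*
$$\tau_k=\exp\!\big(-(k\ln\gamma/C_*)^{1/\sqrt2}\big).\tag{12}$$

**Corollary 1 (Geometric schedules).** *If $\tau_k$ is a constant multiple of $\vartheta^k$ with $\vartheta\in(0,1)$, then $W_2=2\kappa\ln(1/\vartheta)$. In particular, the bound of [1, Lemma 3] fails for every $\vartheta\in(0,\omega]$.*

This is part (b) with $a=1$. The problem $P_2$ satisfies Assumptions 1–3 of [1]. The argument in [1, Appendix D] counts the iterations at which the slack contracts, but does not account for its growth at the others. It also takes the number of outer iterations to be $\mathcal O(\ell)$. Both steps fail on $P_2$.

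## IV. Extensions to Regular and Consensus Problems

### A. Compact regular problems and restarts

The problems (10) are noncompact and degenerate, and their runs use warm starts. The exponent $\sqrt2$ does not depend on these features.

**Theorem 2.** *Suppose that the schedule satisfies $\tau_{k+1}\le(1-e^{-k})\tau_k$ for all large $k$. Then there is an admissible problem with $C^\infty$ data, compact $\mathcal X$ and $\bar{\mathcal X}$, and at most three local variables, which satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point and has the following properties. For every pattern of warm and cold starts, the starting values of $L_k$ and the output multipliers are bounded, and*
$$\limsup_{\epsilon\to0}\ \ln R(\epsilon)/\ell^{\sqrt2}>0.$$
*If the schedule is geometric, then moreover $\liminf_{\epsilon\to0}\ln R(\epsilon)/\ell^2>0$.*

The proof is in Appendix E. For geometric schedules, it gives a single problem that is hard at every sufficiently small accuracy.

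### B. The consensus form

The distributed MPC formulation in [1, Section IV] has $g=0$, an unconstrained $\bar x$, and $B^\top B=2I$. Theorem 1(a) holds within this structure when the multiplier interval is symmetric.

Take two agents with cost $F(s_i)$ each, local constraints $u_1=h(s_1)$ and $u_2=-h(s_2)$, and coupling constraints $(s_i,u_i)=\bar x\in\mathbb R^2$. By symmetry, $s_1=s_2$ and $\bar x=(s_1,0)$ at every iteration, while the two slacks and the two multipliers are opposite. Each agent therefore follows (8), and all residual norms are multiplied by $\sqrt2$. Applying Theorem 1(a) to the schedule $\tau_k/\sqrt2$ gives the claim.

## V. Application to the Choice of Tolerances

The case study in [1] uses $\omega=0.75$, $\gamma=2$ and $\vartheta=1/2$. For these parameters and the scaling (4), the bounds are as follows.

| Tolerances | Worst-case $\ln R(\epsilon)$, leading term |
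|---|---|
| Geometric, as stated in [1] | at most $2.83\,\ell$ |
| Geometric, by Corollary 1 | $6.95\,\ell^2$ |
| Optimal schedule (12) | $2.51\,\ell^{\sqrt2}$ |

These figures are asymptotic and do not describe the behavior observed on that particular process.

The barrier disappears when the tolerance may react to the run, even without knowledge of $\epsilon$. The following rule adapts the switching test of Conn, Gould and Toint [11]. We include it to locate the cause of the barrier.

**Lemma 4 (Feedback tolerances).** *Fix $\vartheta\in(0,1)$ and $\tau_1>0$. If $\zeta_k\le\tau_k$, set $\tau_{k+1}=\vartheta\tau_k$ and $\beta_{k+1}=\beta_k$. Otherwise, set $\tau_{k+1}=\tau_k$ and update the penalty by (5). Then $R(\epsilon)=\mathcal O(\epsilon^{-4})$ on every admissible problem.*

See Appendix F for the proof.

## VI. Conclusions and Discussions

With safeguarded warm starts, the best worst-case complexity of ELL under a prescribed schedule is $\exp\big((C_*+o(1))\ln^{\sqrt2}(1/\epsilon)\big)$. The constant is independent of the amplification ratio $\gamma$. A polynomial guarantee requires a change to the algorithm, such as tolerances that depend on the target accuracy or on the observed residuals.

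The scope of the results is as follows.

- The hard problem depends on the schedule, but not on $\epsilon$. Theorem 1 concerns the limit superior as $\epsilon\to0$.
- The constant $C_*$ is sharp for the full admissible class. For compact regular problems and for cold starts, Theorem 2 does not identify the constant.
- The lower bounds concern the inner iteration (3). We have not proved them for the Anderson-accelerated loop of ELLADA.

## Appendix A: Proof of Lemma 1

The $x$-step does not increase $L_k$. The function $L_k-\beta_k\|B\bar x\|^2$ is convex in $\bar x$, so the $\bar x$-step decreases $L_k$ by at least $\beta_k\|B\Delta\bar x\|^2$. Since $r^++z=-\frac32\Delta z$ and $r^++z^+=-\frac12\Delta z$, the $z$-step decreases it by $\beta_k\|\Delta z\|^2$. Moreover,
$$L_k\ge\inf_{\mathcal X}f+\inf_{\bar{\mathcal X}}g-\|\lambda_k\|^2/\beta_1+\tfrac{\beta_k}4\big(\|r\|^2+\|r+z\|^2\big).$$
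Each loop starts with $L_k\le f(x^0)+g(\bar x^0)$, so $\beta_k\zeta_k^2$ is bounded. An iteration that fails (4) decreases $L_k$ by at least a fixed multiple of $\tau_k^2/\beta_k$. Since $\beta_k/\tau_k^2\ge\beta_1/\tau_1^2$, this proves (7).

The optimality conditions for (3) give, at the new point,
$$2\beta_kA^\top(B\Delta\bar x+\Delta z)\in\nabla f+\mathcal N_{\mathcal X}+A^\top y^+,\qquad 2\beta_kB^\top\Delta z\in\partial g+\mathcal N_{\bar{\mathcal X}}+B^\top y^+.$$
For $k\ge k_\epsilon$, the first two conditions in (6) therefore hold, and $\|r\|\le\zeta_k+\epsilon/2$. Hence $k_\epsilon\le k<K(\epsilon)$ implies $\zeta_k>\epsilon/2$. By (7), it also implies $\beta_k\le4C^2\epsilon^{-2}$ and $\beta_{k+1}\le4\gamma C^2\epsilon^{-2}$.

Among these indices, those with a given penalty $\beta$ form an interval $[k',k'']$. By (5), $\zeta_k\le\omega\zeta_{k-1}$ for $k'\le k<k''$. If $k''>k'$, then
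$$\epsilon/2<\zeta_{k''-1}\le\omega^{k''-k'-1}C\beta^{-1/2}.$$
The number of indices in the interval is therefore at most
$$2+\frac{\ln\big(2C/(\epsilon\sqrt\beta)\big)}{\ln(1/\omega)}.\tag{13}$$
Summing over $\beta=\beta_1\gamma^j$ with $0\le j\le(2\ell+\mathcal O(1))/\ln\gamma$ gives $\kappa\ell^2+\mathcal O(\ell)$. ∎

## Appendix B: Proof of Lemma 2

Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'>0$ on $(0,1)$. Let $\lambda_k$ be the scalar multipliers that (5) generates from the slacks $\zeta_k$. Assume $c\le1$. Implied constants depend only on $\theta,\tau_1,\beta_1,\gamma$ and $\Lambda$.

*Construction.* We define consecutive intervals $[a_k,a_{k+1}]$, starting from $a_1=0$. Given $a_k$, put
$$\delta_k=\frac{\tau_{k-1}}{2\beta_k},\quad N_k=\left\lceil\frac{2\beta_k}{k^2\tau_{k-1}^2}\right\rceil,\quad b_k=a_k+(N_k+1)\delta_k,\quad d_k=\tau_{k-1}-\tau_k,$$
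$$Z_k(s)=\zeta_{k-1}+(\zeta_k-\zeta_{k-1})\,\theta\Big(\frac{s-a_k}{N_k\delta_k}\Big),\qquad p_k(s)=\tau_{k-1}-d_k\,\theta\Big(\frac{s-b_k}{d_k}\Big).$$
If $d_k=0$, take $p_k\equiv\tau_k$. Define nodes by $s_0=a_k$ and
$$2\beta_k(s_i-s_{i-1})=p_k(s_i).\tag{14}$$
They are uniquely determined because $p_k$ is continuous and nonincreasing. Their spacings lie in $[\tau_k/(2\beta_k),\delta_k]$, and $s_i=a_k+i\delta_k$ for $i\le N_k+1$. Let $a_{k+1}$ be the first node that is at least $b_k+d_k$.

On $[a_k,a_{k+1}]$, set
$$h(s)=\tfrac12\big(Z_k(s-\delta_k)-3Z_k(s)\big),\qquad F'(s)=-p_k(s)-w_k(s)h'(s),$$
$$w_k(s)=2\beta_kh(s)+\beta_kZ_k(s-\delta_k)-\lambda_k.$$
At $a_k$ we have $(h,h',F')=(-\zeta_{k-1},0,-\tau_{k-1})$, and at $a_{k+1}$ we have $(h,h',F')=(-\zeta_k,0,-\tau_k)$. The pieces therefore match.

For $s\le0$, put $h=0$ and $F'=-\tau_0$. If $a_k$ has a finite limit, put $h=F'=0$ from that limit onward. Normalize $F(0)=0$, and take the origin as the feasible initial point.

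*Regularity.* Let $\mu_k=\max(\zeta_{k-1},\zeta_k)$. By (11) and $\beta_k\le\gamma\beta_{k-1}$, both $\mu_k$ and $\sqrt{\beta_k}\mu_k$ are $\mathcal O(ck^{-4})$. Since $N_k\delta_k\ge1/(k^2\tau_1)$, on the $k$-th interval
$$|h|\le2\mu_k,\qquad h'=\mathcal O(\mu_kk^2),\qquad h''=\mathcal O(\mu_kk^4)=\mathcal O(c),$$
$$w_k=\mathcal O(\beta_k\mu_k+1),\qquad w_k'=\mathcal O(\beta_k\mu_kk^2).$$
The variation of $h$ on this interval is at most $2\mu_k$. Consequently,
$$(w_kh')'=\mathcal O(c),\qquad \int_{a_k}^{a_{k+1}}|w_kh'|=\mathcal O(ck^{-4}).\tag{15}$$
Also $0\le-p_k'\le\max\theta'$, and $h,h',F'$ tend to zero on the $k$-th interval as $k\to\infty$. Thus $h'$ and $F'$ are globally Lipschitz, and $F''\ge-\mathcal O(c)$ almost everywhere.

We have $a_{k+1}-a_k\le1/(k^2\tau_{k-1})+3\delta_k+d_k$, so
$$\int_{a_k}^{a_{k+1}}p_k\le k^{-2}+\frac{3\tau_1^2}{2\beta_k}+\tau_1d_k.$$
The right side is summable. Together with (15), this shows that $F$ is bounded below. The subproblems are coercive, so the problem is admissible.

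*The inner iterates.* By (8), the $x$-step from $(s,z)$ minimizes
$$\Phi(v)=F(v)+\beta_k(v-s)^2+\beta_kh(v)^2+(\beta_kz-\lambda_k)h(v).$$
For $|z|\le\sup_j\mu_j$ and sufficiently small $c$, almost everywhere
$$\Phi''\ge2\beta_k+F''-|2\beta_kh+\beta_kz-\lambda_k|\,|h''|\ge\beta_k.$$
Any zero of $\Phi'$ is therefore the unique global minimizer.

Suppose that the current state is $(s_{i-1},Z_k(s_{i-1}))$. We have
$$Z_k(s_{i-1})=Z_k(s_i-\delta_k),$$
because the arguments agree for $i\le N_k+1$, and both sides equal $\zeta_k$ afterwards. With (14), this gives
$$\Phi'(s_i)=-p_k(s_i)-w_k(s_i)h'(s_i)+2\beta_k(s_i-s_{i-1})+w_k(s_i)h'(s_i)=0.$$
The next point is thus $s_i$. By (9), the next slack is $\frac13\big(Z_k(s_{i-1})-2h(s_i)\big)=Z_k(s_i)$. A loop started at $(a_k,\zeta_{k-1})$ therefore follows the nodes.

For $i\le N_k$, we have $p_k(s_i)=\tau_{k-1}\ge\tau_k$ and $\Delta z\ne0$, so $e_1>\tau_k$. For $i>N_k$, we have $\Delta z=0$, so $e_2=e_3=0$ and $e_1=p_k(s_i)$. The loop stops exactly at $a_{k+1}$, with slack $\zeta_k$, after more than $N_k$ iterations.

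*The safeguard and the outputs.* The integral of $p_1$ over the first interval is at least $\tau_0N_1\delta_1\ge1$. For $k\ge2$, (15) shows that the warm start has
$$L_k=F(a_k)+\lambda_k\zeta_{k-1}+\tfrac12\beta_k\zeta_{k-1}^2\le-1+\mathcal O(c).$$
This is negative for small $c$, whereas the cold start has $L_k=0$. The warm start is always selected, and statements 1 and 2 follow by induction.

At output $k$, we have $\nabla f=(-\tau_k,0)$ and $\mathcal N_{\mathcal X}=\{0\}\times\mathbb R$, and the first coordinate of $y$ is zero. The three quantities in (6) are $\tau_k$, $0$ and $\zeta_k$, which proves statement 3. ∎

## Appendix C: Proof of Lemma 3

In both constructions, $c_0>0$ is a sufficiently small constant.

*Problem $P_1$.* For $2^n\le k<2^{n+1}$, set
$$\zeta_k=c_0\,(16\sqrt\gamma)^{-2^{n+1}}\omega^{k/2}.$$
This sequence is strictly decreasing. Unless $k$ is a power of two, $\zeta_k=\sqrt\omega\,\zeta_{k-1}>\omega\zeta_{k-1}$. Hence $\ln\beta_k=(1-o(1))k\ln\gamma$. Also,
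$$\sqrt{\beta_k}\zeta_k\le c_0\sqrt{\beta_1}\,16^{-k}\le c_0\sqrt{\beta_1}\,k^{-4},$$
so Lemma 2 applies. None of the first $k$ outputs is $(\tau_k/2)$-stationary. Therefore $R(\tau_k/2)\ge R_k\ge2\beta_k/(k^2\tau_1^2)$.

*Problem $P_2$.* Let $\nu=\ln\gamma/(2\ln(1/\omega))$, so that $\omega^\nu=\gamma^{-1/2}$. Choose an integer $m_0$ with $\omega^{m_0-1}<2^{-12}\gamma^{-1/2}$. Put $J_{-1}=0$ and $J_n=2^{2^n}$ for $n\ge0$. For $J_{n-1}<j\le J_n$, define
$$m_j=m_0+\lfloor\nu(J_n-j)\rfloor,\qquad H_j=c_0\gamma^{-j/2}j^{-12}.$$
The $j$-th *tooth* is the list $H_j,\omega H_j,\dots,\omega^{m_j-1}H_j$. Let $\zeta_1,\zeta_2,\dots$ be the concatenation of the teeth.

By the choice of $m_0$, each tooth begins above the last entry of the preceding one. The penalty is thus raised after the first entry of each tooth and at no other time. For $k$ in tooth $j$, it follows that $\beta_1\gamma^{j-1}\le\beta_k\le\beta_1\gamma^j$.

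Since $J_n=J_{n-1}^2$ for $n\ge1$, we have $m_j=\mathcal O(j^2)$, and hence $k=\mathcal O(j^3)$. Therefore $\sum\beta_k^{-1}<\infty$ and
$$\sqrt{\beta_k}\zeta_k\le c_0\sqrt{\beta_1}\,j^{-12}=\mathcal O(c_0k^{-4}).$$
Lemma 2 applies.

Every entry of the teeth $j\le J_n$ exceeds
$$\epsilon_n=c_0\,\omega^{m_0}\gamma^{-J_n/2}J_n^{-12}.$$
Put $k_n=\sum_{j\le J_n}m_j$. Then $K(\epsilon_n)\ge k_n+1$. Since $J_{n-1}=o(J_n)$,
$$k_n=(1+o(1))\,\nu J_n^2/2,\qquad \ell_n=(1+o(1))\,J_n\ln\gamma/2.$$
Thus $k_n=(\kappa+o(1))\ell_n^2$. Finally, $R(\epsilon_n)\ge R_{k_n+1}\ge2\beta_1/\big((k_n+1)^2\tau_{k_n}^2\big)$. ∎

## Appendix D: Proof of Theorem 1

(a) Suppose that the limit superior is below $C_*$ on both $P_1$ and $P_2$. Choose $C<C_*$ larger than both values. On $P_1$, Lemma 3 gives
$$(1-o(1))\,k\ln\gamma\le C(t_k+\ln2)^{\sqrt2}.$$
Hence $t_k\ge(1-o(1))(k\ln\gamma/C)^{1/\sqrt2}$ as $k\to\infty$ through all integers. Substituting $k=k_n$ in the bound for $P_2$ yields
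$$C\,\ell_n^{\sqrt2}\ge(2-o(1))\,(\kappa\ln\gamma/C)^{1/\sqrt2}\,\ell_n^{\sqrt2}.$$
Therefore $C^{\sqrt2+1}\ge2^{\sqrt2}/\ln(1/\omega)=C_*^{\sqrt2+1}$, a contradiction.

(b) Along the respective sequences of accuracies, Lemma 3 gives
$$\ln R\ge(b^{-1/a}\ln\gamma-o(1))\,\ell^{1/a}\ \text{ on }P_1,\qquad \ln R\ge(2b\kappa^a-o(1))\,\ell^{2a}\ \text{ on }P_2.$$

For the upper bound, Lemma 1 gives $k_\epsilon=(1+o(1))(\ell/b)^{1/a}$ and
$$\ln R(\epsilon)\le\max_{k\le K(\epsilon)}(\ln\beta_k+2t_k)+\mathcal O(\ln\ell).$$
For $k\le k_\epsilon$, the expression being maximized is at most $k_\epsilon\ln\gamma+\mathcal O(\ell)$. For $k_\epsilon<k\le K(\epsilon)$, we have $\ln\beta_k=\mathcal O(\ell)$ and $k\le k_\epsilon+\kappa\ell^2+\mathcal O(\ell)$. In this range the expression is $\mathcal O(\ell)$ if $a\le1/2$, and at most $(2b\kappa^a+o(1))\ell^{2a}$ if $a>1/2$. Since $q\ge\sqrt2>1$, division by $\ell^q$ proves the formula.

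(c) For $a=1/\sqrt2$ and $b=(\ln\gamma/C_*)^{1/\sqrt2}$, both terms in the maximum equal $C_*$. Part (a) shows that no schedule does better. ∎

## Appendix E: Proof of Theorem 2

Let $M=\Lambda+1$ and $\bar{\mathcal X}=[-2,2]$. We use (8) and (9), and distinguish two cases.

### Case 1: $\liminf t_k/k^{1/\sqrt2}<\infty$

Take $f=s^2/2+Mu$ on $\mathcal X=[-2,2]\times[-U,U]$, where $U>(2\Lambda+1)/\beta_1$. The initial point is $s=\bar x=1$, $u=0$. This convex quadratic program satisfies MFCQ.

With $z_*=(M-\lambda_k)/\beta_k$, the iteration is
$$s^+=\frac{2\beta_k}{2\beta_k+1}\,s,\qquad u^+=-\frac{z+z_*}2,\qquad z^+=\frac{2z+z_*}3.$$
The slack stays in $[0,(2\Lambda+1)/\beta_1]$, so the bounds are never active. When a loop stops, $|z^+-z_*|=2|\Delta z|\le\tau_k/\beta_k$. Hence, for large $k$,
$$1/2\le\beta_k\zeta_k\le2\Lambda+2.$$
The outputs have $u,z=\mathcal O(1/\beta_k)$, which bounds the multipliers and the starting values of $L_k$. The displayed bounds also allow only a bounded number of consecutive contractions by $\omega$ at a fixed penalty. Thus $\beta_k\ge e^{c'k}$ for some $c'>0$ and all large $k$.

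Each inner iteration increases $v=\ln(1/s)$ by at most $1/(2\beta_k)$. We have $2\beta_k|\Delta s|=s^+$, and $\Delta z$ contracts by $2/3$ at each step. Once $s\le\tau_k/2$, the loop therefore stops within $\mathcal O(k+|t_k|)$ further iterations. A cold start resets $v$ to zero. With $v_0=0$, the output values satisfy
$$v_k\le\max(v_{k-1},\,t_k+\ln2)+\mathcal O(k+|t_k|)/\beta_k.$$
Summing shows that $\max_{j\le k}v_j\le Ct_k$ for some $C$ and all large $k$.

The first residual in (6) equals at least $s$. To reach the accuracy with $\ell=Ct_k+1$, the algorithm must increase $v$ by at least one after loop $k$. This takes at least $2\beta_k$ iterations. Along a subsequence with $t_k=\mathcal O(k^{1/\sqrt2})$, we obtain $\ln R\ge c'k\ge c''\ell^{\sqrt2}$ with $c''>0$.

### Case 2: $t_k/k^{1/\sqrt2}\to\infty$

*Construction.* Let $\hat\eta_1,\hat\eta_2,\dots$ be the concatenation, over $j\ge1$, of the teeth $\big(\gamma^{-j}(\omega/4)^i\big)_{0\le i<j}$. Then $e^{-C\sqrt n}\le\hat\eta_n\le e^{-c'\sqrt n}$ for some $C,c'>0$. For a large integer $k_0$, put
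$$\eta_{k_0-1}=0,\qquad \eta_k=k_0^{-5}\hat\eta_{k-k_0+1}\quad(k\ge k_0),\qquad \sigma_k=\tfrac12(\tau_k+\tau_{k+1}).$$
For $k\ge k_0$, we have $\sigma_{k-1}>\tau_k>\sigma_k$ and $\tau_k^2-\sigma_k^2\ge e^{-k}\tau_k^2/2$. As $k_0\to\infty$, the quantities
$$k^4(\eta_{k-1}+\eta_k),\qquad \tau_k/\eta_k,\qquad k^2\tau_{k-1},\qquad k^2(k+t_k)\tau_k\tag{16}$$
tend to zero uniformly in $k\ge k_0$. We take $k_0$ large enough for all the estimates below.

Starting at $s=0$, place consecutive cells indexed by $k\ge k_0$. Cell $k$ consists of three intervals $I_k^1,I_k^2,I_k^3$, each of length $k^{-2}$. Using $\theta$ from Appendix B for the transitions, define $h$ and $p$ as follows:

- On $I_k^1$, $h$ passes from $-\eta_{k-1}$ to $-\eta_k$, and $p=\sigma_{k-1}$.
- On $I_k^2$, $h=-\eta_k$, and $p$ passes from $\sigma_{k-1}$ to $\sigma_k$.
- On $I_k^3$, $h=-\eta_k$ and $p=\sigma_k$.

Put $(h,p)=(0,\sigma_{k_0-1})$ for $s\le0$. The cells accumulate at a point $a_\infty<1$, and we put $h=p=0$ from there onward. Let $F'=-p-M|h'|$.

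The functions $h$ and $F$ are $C^\infty$. Indeed, $h'$ has constant sign on each $I_k^1$ and is flat at its ends, while $\eta_k$ and $\sigma_k$ decay faster than every power of $k$.

Take $x=(s,u,\xi)$ and
$$f=F(s)+M\xi,\qquad \mathcal X=\{|s|\le2,\ \ \pm(u-h(s))\le\xi\le1\}.$$
The initial point is $s=\bar x=-1$, $u=\xi=0$. To verify MFCQ, keep $u$ fixed and move $s=\bar x$ slightly inward if they are at a bound. Increase $\xi$ if $\xi<1$, and decrease it if $\xi=1$.

*One step.* Omit the bounds $|s|\le2$ and $\xi\le1$ for the moment. Then $\xi=|u-h(s)|$ at a minimizer of (8). Optimality in $s$ gives
$$p(s^+)\le2\beta_k\Delta s\le p(s^+)+2M|h'(s^+)|.\tag{17}$$
Optimality in $u$ shows that $u^+$ is the projection of $h(s^+)$ onto the interval with endpoints $-z/2+(\lambda_k\pm M)/(2\beta_k)$. This interval contains $-z/2$, so by induction $|u|,|z|\le\sup|h|\le1/4$.

By (17), $s$ stays in $[-1,a_\infty)$. The omitted bounds are thus inactive and do not change the minimizers. By (16) and (17), any step that lands in cell $k$ or later has length at most $1/(4k^2)$.

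*The outputs.* Each loop $k<k_0$ stops after one step, with $s<0$ and $u=z=0$. The first residual in (6) is then at least $\sigma_{k_0-1}$.

We claim that for $k\ge k_0$, loop $k$ stops in $I_k^2$ or in the first half of $I_k^3$, with
$$|z-\eta_k|\le\eta_k/2,\qquad |u+\eta_k|\le\eta_k/2.\tag{18}$$
Assume this for the earlier loops. By (18), the penalty has been raised only after first entries of teeth. Hence $\beta_k\le\beta_1\gamma^j$ when $k$ belongs to tooth $j$, and so $\beta_k\eta_k\le1$.

Whether warm or cold, loop $k$ starts to the left of cell $k$. By (17), it advances and has $e_1\ge p(s^+)$, so it cannot stop before $I_k^2$.

On $I_k^2\cup I_k^3$, the map $z\mapsto z^+$ is piecewise affine with slopes $1/3$ and $2/3$. Its fixed point is $\eta_k$, because $|\beta_k\eta_k+\lambda_k|\le M$.

If the loop reaches $I_k^3$, it enters the first quarter of that interval. There $2\beta_k\Delta s=\sigma_k$, and $|\Delta z|$ contracts by a factor of at most $2/3$ per step. The lower bound on $\tau_k^2-\sigma_k^2$ shows that (4) holds within $\mathcal O(k+t_k)$ steps. By (16), these steps advance $s$ by less than $1/(4k^2)$.

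At the stop, contraction and (9) give
$$|z^+-\eta_k|\le2|\Delta z|\le\tau_k/\beta_k,\qquad |u^++z^+|\le\tau_k/(4\beta_k).$$
With (16), this proves the claim. Since $\beta_k\eta_k\le1$, (18) also bounds the output multipliers and the starting values of $L_k$.

*The work.* For $k>k_0$, loop $k$ crosses the second half of $I_{k-1}^3$. It covers at least $1/(4k^2)$ of that interval with steps of length $\sigma_{k-1}/(2\beta_k)$. Thus
$$R_k\ge\beta_1/(2k^2\tau_{k-1}).$$
By (18), output $k\ge k_0$ has $\|r\|\ge\frac12k_0^{-5}e^{-C\sqrt k}$. Hence there is $c''>0$ such that $K(\epsilon)\ge\lfloor c''\ell^2\rfloor$ for all small $\epsilon$, and
$$\ln R(\epsilon)\ge t_{\lfloor c''\ell^2\rfloor-1}-\mathcal O(\ln\ell).$$
In the present case, the right side divided by $\ell^{\sqrt2}$ tends to infinity. A geometric schedule belongs to this case and gives a lower bound of order $\ell^2$. ∎

## Appendix F: Proof of Lemma 4

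The proof of (7) applies unchanged. Call a maximal run of outer iterations with the same tolerance $\tau$ a *stage*. The penalty is raised only when $\zeta_k>\tau_k$, which requires $\beta_k<C^2/\tau_k^2$. Hence $\beta_k=\mathcal O(\tau^{-2})$ throughout the stage, and its final loop costs $\mathcal O(\tau^{-4})$.

Every other loop of the stage has $\zeta_k>\tau$. Group these loops by the integer $i\ge0$ for which
$$\gamma^{-i-1}<\beta_k\tau^2/C^2\le\gamma^{-i}.$$
Each group has a single penalty value. The argument for (13), with $\tau$ in place of $\epsilon/2$, shows that group $i$ contains $\mathcal O(1+i)$ loops. By (7), each costs $\mathcal O(\gamma^{-i}\tau^{-4})$. The stage is therefore finite and costs $\mathcal O(\tau^{-4})$.

The final output of a stage is $\mathcal O(\tau)$-stationary. Summing over the geometrically decreasing tolerances gives $R(\epsilon)=\mathcal O(\epsilon^{-4})$. ∎
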